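# Mixed Effects Mixture of Experts: A Polynomial-Time Efficiency Bound with Many Random Effects, under Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed effects mixture of experts with $K$ experts, the likelihood of a subject with $n$ visits is a sum of $K^n$ Gaussian terms. We ask how much of its information any tractable procedure can keep. We study $N$ subjects with $q=n-m$ random effects each, where $m=\lfloor cn/\log n\rfloor$ for a small constant $c$. The random-effect covariates are Gaussian, $K\ge2$ is fixed, the gate is known, and the experts share a residual standard deviation $\sigma=n^{-a}$. Assuming that learning with errors is hard, we show that every polynomial-time estimator of an expert coefficient or contrast has maximal risk at least of order $1/(Nm)$, however large $a$ is. For well-separated experts and large $a$, exhaustive search attains order $\sigma^2/(Nm)$. For the population-averaged coefficient, least squares is optimal among polynomial-time estimators up to a factor that tends to one with $c\to0$. In the same sense, a Gaussian interval is the shortest polynomial-time prediction set for a subject's next visit, although sets of vanishing length exist for large $a$. The proof shows that polynomial-time tests cannot tell the model from a polynomial extrapolation of noisier models.

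## 1 Introduction

Linear mixed models describe differences between subjects through random effects (Laird and Ware, 1982). Mixtures of experts describe latent regimes through a gate (Jacobs et al., 1991). Yue et al. (2026) combined the two in the mixed effects mixture of experts (MEMoE), where each visit has its own expert label and all visits of a subject share one random effect. They observed that the likelihood expands into $K^n$ Gaussian terms, and replaced it by a Laplace approximation. Their consistency theorem assumes that the expected approximate log-likelihood is maximized at the truth. This leaves a basic question open: is the intractable likelihood only an inconvenience, or must every tractable method lose information?

When the number of random effects is fixed, the integral can be computed by quadrature, and there are conditions under which an approximate likelihood loses nothing to first order (Ogden, 2017; Stringer and Bilodeau, 2022). Such results concern particular approximations. They do not say what is possible when there are many random effects.

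Lower bounds for all efficient algorithms usually concern the detection or recovery of a high-dimensional signal (Berthet and Rigollet, 2013). Lattice assumptions give such bounds for Gaussian mixtures with many components (Bruna et al., 2021; Gupte et al., 2022) and for sparse regression (Gupte et al., 2024). They also give hardness for the symmetric perceptron (Vafa and Vaikuntanathan, 2025). Closer to our question, Ghandali (2026) states Cramér–Rao bounds within linear classes of statistics, such as low-degree polynomials. The preprint arXiv:2612.22786 uses learning with errors (LWE) to construct quantum experiments whose informative records cannot be decoded efficiently.

Our setting differs in that the parameter has fixed dimension and is easy to estimate. What is at stake is the variance. Hardness of recovering the labels would not settle this, because an estimator could extract a little extra information from each subject without decoding any of them. Our contributions are as follows. All concern the regime in the abstract, and the lower bounds assume LWE.

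(i) For inference, we bound the Fisher information of every polynomial-time statistic with polynomially many values. The bound has order $Nm$ for all expert coefficients and does not improve as $\sigma$ decreases. For a shift common to the experts, it is within a factor $1+\eta$ of the Gaussian information once $c$ is small.

(ii) For estimation, we obtain a computational version of the Gauss–Markov theorem, in which "linear unbiased" is replaced by "polynomial-time". With separated experts and large $a$, every polynomial-time estimator has relative efficiency $O(\sigma^2)$.

(iii) For prediction, we determine to within $1+\eta$ the least expected length of a valid polynomial-time prediction set for a further visit.

Section 2 gives the model and two estimators, and Section 3 gives two prediction sets. Section 4 states the theorems and Section 5 discusses their limits. The proofs follow the references.

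## 2 Methods

### 2.1 The Model

For subjects $i\le N$ and visits $j\le n$, let

$$y_{ij}=x_{ij}^\top\beta_{v_{ij}}+z_{ij}^\top u_i+\sigma\varepsilon_{ij},\qquad \Pr(v_{ij}=k\mid x_{ij})=\pi_k(x_{ij}).$$

Here $x_{ij}\in\mathbb R^p$, $z_{ij}\in\mathbb R^q$, $u_i\sim\mathcal N(0,\Sigma)$ and $\varepsilon_{ij}\sim\mathcal N(0,1)$. The pairs $(x_{ij},v_{ij})$ and all the $z_{ij}$, $u_i$, $\varepsilon_{ij}$ are independent. The labels and random effects are unobserved. The parameter is $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kp}$. We treat the gate, $\Sigma$ and $\sigma$ as known, which only strengthens the lower bounds.

Define

$$\mu(x)=\sum_k\pi_k(x)x^\top\beta_k,\qquad e_{ij}=x_{ij}^\top\beta_{v_{ij}}-\mu(x_{ij}),\qquad \omega^2=\omega^2(\beta)=\mathbb E e_{ij}^2 .$$

With $M=\mathbb E xx^\top$, the *population-averaged coefficient* is $\bar\beta=M^{-1}\mathbb E\{x\mu(x)\}$. Write $\mathbf 1\otimes h=(h,\dots,h)$. Adding $\mathbf 1\otimes h$ to $\beta$ adds $h$ to $\bar\beta$ and leaves $\omega$ unchanged. Let $W$ be the second-moment matrix of $(\pi_1(x)x,\dots,\pi_K(x)x)$, and let $W_*$ be block diagonal with blocks $\mathbb E\{\pi_k(x)xx^\top\}$.

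The data of subject $i$ are $(X_i,Z_i,y_i)$. Let $P_i$ be the projection onto the orthogonal complement of the columns of $Z_i$. It has rank $m=n-q$.

### 2.2 Feasible Procedures and Two Estimators

Put $S=Nn$. A procedure is *feasible* if it is computed from the binary digits of the data by a randomized Boolean circuit of size $S^{O(1)}$. Any polynomial-time implementation of Laplace-EM, variational inference or Markov chain Monte Carlo is feasible. As is customary for LWE reductions, real quantities are carried to polynomially many bits, and the exponentially small rounding errors are suppressed.

**Least squares.** Let $\Phi(x)$ be a basis of the $L^2$-span of the coordinates of $\pi_1(x)x,\dots,\pi_K(x)x$. Choose it so that its first $p$ entries are $x$ and the others are orthogonal to $x$. Then $\mu=\Phi^\top\vartheta$, and the first $p$ entries of $\vartheta$ are $\bar\beta$. If $\Phi_i$ has rows $\Phi(x_{ij})^\top$, set

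$$\hat\vartheta=\Big(\sum_i\Phi_i^\top P_i\Phi_i\Big)^{-1}\sum_i\Phi_i^\top P_iy_i. \tag{1}$$

This is the within-subject estimator of a single linear mixed model. It is feasible and makes no attempt to classify visits.

**Exhaustive search.** For one subject and a labelling $v'\in[K]^n$, define the matrix $X_{v'}$ by $X_{v'}\beta=(x_j^\top\beta_{v'_j})_{j\le n}$. Call $(v',\beta')$ *compatible* if

$$\|P(y-X_{v'}\beta')\|\le2\sigma\sqrt n. \tag{2}$$

For each subject, find a labelling that is compatible with some $\beta'$ in the parameter set. Then apply (1) with $X_{v'}$ in place of $\Phi_i$. The cost is $K^nS^{O(1)}$.

Estimates of a scalar function of $\beta$ are always clipped to its range on the parameter set.

## 3 Prediction Sets

Yue et al. (2026) seek short prediction sets for a new subject by taking unions of intervals. We consider the last response $y_n$ of a subject whose covariates $X,Z$ and earlier responses $y_1,\dots,y_{n-1}$ are available. A prediction set $\Omega$ is feasible if membership of a candidate value is decided by a feasible procedure. We allow $\Omega$ to depend on the true $\beta$. Independent training subjects could then be simulated, so they add nothing.

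Let $\mathbf u$ be the $n$th coordinate vector, $\mu=(\mu(x_j))_{j\le n}$, and $z_\gamma$ the upper $\gamma/2$ normal quantile. The *Gaussian interval* is

$$\Omega_G=\hat y\pm z_\gamma L_n,\qquad \hat y=y_n-\frac{\mathbf u^\top P(y-\mu)}{P_{nn}},\qquad L_n=\omega\sqrt{n/m}.$$

The value $y_n$ cancels from $\hat y$, which is the least squares prediction from the earlier visits.

The *exhaustive set* $\Omega_*$ consists of the candidate values of $y_n$ for which some $(v',\beta)$ is compatible. We replace it by the empty set if its length exceeds $24Kn^{a_0-a}$, where $a_0=1+(2+\log K)/c$.

## 4 Asymptotic Properties

Limits are taken as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. We use the following conditions.

**(A1)** The integers $K\ge2$ and $p$, the gate and the law of $x_{ij}$ are fixed. The $x_{ij}$ are bounded and efficiently samplable, and $M\succ0$. The gate is efficiently computable, with $\pi_k\ge\pi_0>0$. Also $z_{ij}\sim\mathcal N(0,I_q)$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.

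**(A2)** For constants $c,a>0$, we have $m=\lfloor cn/\log n\rfloor$, $\sigma=n^{-a}$ and $\log N=o(m)$.

**(A3)** The parameter set $\mathcal B$ is a sufficiently small fixed closed ball around a point whose experts are not all equal.

**(A4)** Let $\alpha=\sigma/n$, let $Q$ be the least prime above $n^2/\sigma$, and let $\ell=\lfloor m\log n/\log Q\rfloor$. Take $B\in\mathbb Z_Q^{m\times\ell}$ and $\mathbf s\in\mathbb Z_Q^\ell$ uniform, and $\xi\sim\mathcal N(0,I_m)$. Given $B$, circuits of size $S^{O(1)}$ have negligible advantage in distinguishing $B\mathbf s/Q+\alpha\xi \bmod 1$ from a uniform point of $(\mathbb R/\mathbb Z)^m$.

Condition (A4) is decision LWE in dimension $\ell\asymp n/\log n$, with polynomial modulus and $\alpha Q\ge n$. For $N\le n^{O(1)}$ it is the standard nonuniform assumption. Regev (2009) based it on the worst-case quantum hardness of approximating lattice problems within polynomial factors. If such LWE instances resist circuits of size $\exp(\ell^{\delta})$ for some $\delta\in(0,1)$, then (A4) also holds with $n=(\log N)^D$ for any $D>1/\delta$. In that case $n$ and $1/\sigma$ are only polylogarithmic in the number of subjects. By contrast, exhaustive search is feasible when $n=O(\log N)$.

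Below, the constants $C_0$, $c_0$ and $c_\eta$ do not depend on $a$.

**Theorem 1.** *There are $C_0,c_0>0$, and for each $\eta>0$ a constant $c_\eta>0$, with the following property. Assume (A1)–(A4). Let $T$ be a feasible statistic with $S^{O(1)}$ possible values, and let $I_T(\beta)$ be its Fisher information. For all large $n$ and all $\beta\in\mathcal B$:*

*(a) if $c\le c_0$, then $I_T(\beta)\preceq C_0Nm\,I_{Kp}$;*

*(b) if $c\le c_\eta$, then for every $h\in\mathbb R^p$,*

$$(\mathbf 1\otimes h)^\top I_T(\beta)(\mathbf 1\otimes h)\le(1+\eta)\,Nm\,\frac{h^\top Mh}{\omega^2(\beta)} .$$

Some restriction on the number of values is necessary, since copying the data is feasible. It costs nothing in estimation, because an estimate can be rounded. For an estimator $\hat t$ of a scalar $t(\beta)$, put

$$R_n(\hat t)=\sup_{\beta\in\mathcal B}\frac{Nm}{\omega^2(\beta)}\,\mathbb E_\beta\{\hat t-t(\beta)\}^2 .$$

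**Theorem 2.** *Assume (A1)–(A4), and let $l$ be a fixed nonzero vector.*

*(a) If $c\le c_0$, every feasible estimator of $l^\top\beta$ has $\liminf R_n\ge\|l\|^2/(C_0\max_{\mathcal B}\omega^2)$. If $W\succ0$, least squares has $\limsup R_n\le l^\top W^{-1}l$.*

*(b) If $c\le c_\eta$, every feasible estimator of $l^\top\bar\beta$ has*

$$\liminf R_n\ge\frac{l^\top M^{-1}l}{1+\eta}.$$

*Least squares has $\limsup R_n\le l^\top M^{-1}l$.*

*(c) Suppose that $a>a_0$ and that the experts are separated: $|x^\top(\beta_k-\beta'_{k'})|$ is bounded away from zero over $k\ne k'$, $\beta,\beta'\in\mathcal B$ and the support of $x$. Then exhaustive search estimates $l^\top\beta$ with mean squared error at most*

$$\{1+o(1)\}\,\frac{\sigma^2\,l^\top W_*^{-1}l}{Nm},$$

*uniformly on $\mathcal B$.*

For example, take two equally likely experts with intercepts near $1$ and $-1$ and no other covariate. For small $c$ and $a>a_0$, the midpoint of the intercepts can be estimated with risk about $\sigma^2/(Nm)$. The best feasible risk is about $1/(Nm)$.

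**Theorem 3.** *Assume (A1)–(A4), and fix $\beta\in\mathcal B$ and $\gamma,\eta\in(0,1)$.*

*(a) There is $c_{\eta,\gamma}>0$, not depending on $a$, such that the following holds for $c\le c_{\eta,\gamma}$. Every feasible $\Omega$ with $\liminf\Pr(y_n\in\Omega)\ge1-\gamma$ satisfies*

$$\liminf\frac{\mathbb E|\Omega|}{2z_\gamma L_n}\ge1-\eta .$$

*(b) The coverage of $\Omega_G$, whose length is $2z_\gamma L_n$, tends to $1-\gamma$.*

*(c) If $a>a_0$, the coverage of $\Omega_*$ tends to one and its length tends to zero.*

Part (a) requires only marginal coverage, so it also applies to conditionally valid sets. The upper bounds in Theorems 2 and 3 do not use (A4).

## 5 Conclusions

In the regime studied here, and under LWE, the intractability of the MEMoE likelihood has a statistical cost that no polynomial-time algorithm avoids. The data can determine every label exactly. Even so, for the population-averaged coefficient and for prediction, polynomial time gains essentially nothing over a single linear mixed model.

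The results require $q$ close to $n$, a common residual variance, and a gate that does not depend on $z_{ij}$. They give no lower bound for models with a few random effects. For contrasts between experts we obtain the order of the feasible risk when $W\succ0$, but not its constant. We do not treat estimation of the gate, or the case where $m/n$ and $\sigma$ are fixed.

## Proof of Theorem 1

We use three propositions about one subject. Proposition 1 replaces the model by a signed combination of noisier models. Proposition 2 shows that these are smooth and nearly Gaussian along a line. Proposition 3 transfers this to feasible statistics. The subject index is dropped until the last step.

Let $\mathcal B'$ be the ball concentric with $\mathcal B$ and of twice the radius. By (A3) and $M\succ0$, there are experts $k,k'$, a constant $g_*>0$ and a half-space $\mathcal X_0$ of positive probability such that

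$$x^\top(\beta_k-\beta_{k'})\ge g_*\qquad(x\in\mathcal X_0,\ \beta\in\mathcal B').$$

This is the smallness required in (A3). In particular, $\omega$ is bounded below.

Constants $C,C_r,c',c_1$ do not depend on $c$ or $a$, although the meaning of "large $n$" may. All bounds are uniform over $\beta\in\mathcal B'$. They are also uniform over circuits of size at most $S^D$ for fixed $D$, since (A4) applies to the worst circuit at each $n$. We write $\varphi$ for the standard normal density.

### A representation and a lemma

Let $A$ be an $m\times n$ standard Gaussian matrix. Generate $Z$ by multiplying a uniformly random orthonormal basis of $\ker A$ by the square root of an independent Wishart$_q(n,I)$ matrix. By rotation invariance, $Z$ has the law in (A1). Moreover $P=A^+A$, where $A^+=A^\top(AA^\top)^{-1}$.

The singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this to $A^\top$, and to $Z$ with $x=m/(4\sqrt n)$. It shows that the event

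$$\mathcal A=\{I\preceq AA^\top\preceq9nI,\quad Z\Sigma Z^\top\succeq2\sqrt n\,(I-P)\}$$

fails with negligible probability.

For $t\ge\sigma$, define the *blurred response* $y^{[t]}$ by adding $\mathcal N\big(0,(t^2-\sigma^2)A^+A^{+\top}\big)$ noise to $y$. With independent standard Gaussian $\xi$ and $\xi^{(1)}$, put

$$b=Ae+t\xi,\qquad Y=e+n^{1/4}\xi^{(1)} .$$

On $\mathcal A$, and given $(X,v,A,Z)$, the vector $y^{[t]}$ has the same law as

$$\mu+A^+(b+\xi^{(2)})+(I-P)Y+\xi^{(3)}, \tag{3}$$

where, independently,

$$\xi^{(2)}\sim\mathcal N\big(0,\sigma^2(AA^\top-I)\big),\qquad \xi^{(3)}\sim\mathcal N\big(0,Z\Sigma Z^\top+(\sigma^2-\sqrt n)(I-P)\big).$$

Indeed, both vectors are Gaussian with the same mean and covariance. Thus, up to negligible error, the blurred data are a feasible randomized function of $(X,Y,A,b)$. This function does not depend on $t$.

**Lemma 1.** *Let $s$ have law $\Pi$ on a finite set, and let an observation $O$ have density $p(o\mid s)$. Put $\mathcal L=\int\max_s p(o\mid s)\,do$. If $s'$ is a conditionally independent copy of $s$ given $O$, then for every set $E$,*

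$$\Pr\{(s,s')\in E\}\le\mathcal L\,\max_s\Pi\{s':(s,s')\in E\}.$$

*Proof.* The left side equals $\int\sum_s\Pi(s\mid o)\sum_{s'}1_E(s,s')\Pi(s')p(o\mid s')\,do$. Bound $p(o\mid s')$ by its maximum. ∎

The quantity $\log\mathcal L$ is the maximal leakage of Issa et al. (2020). Three properties follow directly from the definition:

- $\mathcal L$ is submultiplicative over conditionally independent observations.
- For discrete $O$, it is at most the number of possible values.
- If $O$ is Gaussian in $\mathbb R^D$ with covariance $t^2I$ and mean in $[-R,R]^D$, then $\mathcal L\le(1+R/t)^D$.

In particular, $Y$ has $\mathcal L\le(1+Cn^{-1/4})^n=e^{o(n)}$.

### Extrapolation from noisier models

Put $\alpha_1=\sigma/n^2$, $\rho=1/(1+\alpha_1^2)$ and $t_i^2=\sigma^2+\rho i^2/n^2$. Note that $y^{[t_0]}=y$.

**Proposition 1.** *If $c_0$ is small enough and $c\le c_0$, then for every fixed integer $\nu\ge1$ and every feasible $\psi$ with $|\psi|\le1$,*

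$$\sum_{i=0}^\nu(-1)^i\binom\nu i\,\mathbb E\,\psi(X,Z,y^{[t_i]})=O\big(n^{(a+6-\nu)/2}\big).$$

The proof replaces $A$ by an indistinguishable matrix that loses information about the labels. This is the lossy-mode idea of Goldwasser et al. (2010) and Brakerski and Döttling (2020). The Gaussian lifting in Step 2 is in the spirit of Bruna et al. (2021) and Gupte et al. (2022).

*Proof.* **Step 1: fair coins.** Call a visit with $x_j\in\mathcal X_0$ *active* with probability $2\pi_0$. An active visit chooses between experts $k'$ and $k$ by a fair coin $s_j\in\{0,1\}$. Other visits draw their labels from the remaining gate probabilities. If $J$ is the active set, then

$$e_j=e_j^0+g_js_j\ \ (j\in J),\qquad e_j=e_j^0\ \ (j\notin J),\qquad g_*\le g_j\le C .$$

The coins are independent of $(X,J,e^0)$, and $|J|\ge c_1n$ outside a negligible event.

**Step 2: Gaussian vectors from LWE.** By a hybrid argument, (A4) extends to $n+1$ challenges that share $B$ and have independent secrets and errors.

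Given a challenge and a width $r\in[1/n,C]$, add Gaussian noise so that the error standard deviation rises from $\alpha$ to $\sigma r$. Call the result $\chi$. Sample $\mathbf a$ from $n^{-2}(\chi+\mathbb Z^m)$ with weights proportional to $\exp(-\|\mathbf a\|^2/2r^2)$. This can be done efficiently, one coordinate at a time. Since $rn^2\ge n$, Poisson summation shows that the normalizing sum is constant in $\chi$ up to a factor $1+O(me^{-n^2})$. The next two statements therefore hold up to negligible total variation.

If the challenge is uniform, then $\mathbf a\sim\mathcal N(0,r^2I)$.

If it is an LWE challenge, put $\Lambda=n^{-2}(\mathbb Z^m+Q^{-1}B\mathbb Z^\ell)$. Given $B$, the density of $\mathbf a$ is proportional to

$$\sum_{\lambda\in\Lambda}\exp\Big(-\frac{\|\mathbf a\|^2}{2r^2}-\frac{\|\mathbf a-\lambda\|^2}{2\alpha_1^2r^2}\Big)=\sum_{\lambda\in\Lambda}\exp\Big(-\frac{\|\rho\lambda\|^2}{2\rho r^2}-\frac{\|\mathbf a-\rho\lambda\|^2}{2\rho\alpha_1^2r^2}\Big).$$

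Hence

$$\mathbf a=\lambda+\sqrt\rho\,\alpha_1r\,\zeta. \tag{4}$$

Here $\lambda$ lies in $\Gamma=\rho\Lambda$ with weights $\exp(-\|\lambda\|^2/2\rho r^2)$, and $\zeta$ is an independent standard Gaussian vector. The lattice $\Gamma$ does not depend on $r$.

**Step 3: the reduction.** Draw $\mathbf a_j$ with width $g_j$ for each $j\in J$, and $\mathbf a_0$ with width $1/n$. Use $\mathbf a_j/g_j$ as column $j$ of $A$, and fill the other columns with Gaussian vectors. Set

$$b_i=Ae+i\,\mathbf a_0+(\sigma^2-i^2\rho\alpha_1^2/n^2)^{1/2}\xi .$$

With uniform challenges, $A$ is standard Gaussian and $b_i-Ae$ is an independent $\mathcal N(0,t_i^2I)$ vector, because $1-\rho\alpha_1^2=\rho$. By (3), the $i$th expectation in the proposition is then $\mathbb E\Psi(X,Y,A,b_i)$ up to negligible error. Here $\Psi$ is a single feasible test with $|\Psi|\le1$.

By (A4) we may switch to LWE challenges. Write $\lambda_j,\zeta_j$ for the terms of (4) and put $w=\lambda_0$. Merging the two Gaussian terms that depend on $i$ gives, in law,

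$$b_i=Ae^0+\sum_{j\in J}s_j\lambda_j+O+iw,\qquad O=\sqrt\rho\,\alpha_1\sum_{j\in J}s_jg_j\zeta_j+\sigma\xi .$$

The event $w=0$ contributes nothing to the alternating sum, so assume $w\ne0$.

**Step 4: reduction to one dimension.** Write $\lambda_j=\bar\lambda_j+\kappa_jw$, with $\kappa_j\in\mathbb Z$ and $0\le w^\top\bar\lambda_j<\|w\|^2$.

A centred lattice Gaussian with weights $\exp(-\|\lambda\|^2/2r^2)$ satisfies $\mathbb E e^{\theta^\top\lambda}\le e^{r^2\|\theta\|^2/2}$ (Micciancio and Peikert, 2012, Lemma 2.8). So, outside a negligible event,

$$\|w\|\le1,\qquad \|\lambda_j\|,\ \|\bar\lambda_j\|,\ \|\zeta_j\|\le n\quad(j\in J).$$

Since $\|w\|\ge\rho/(n^2Q)$, we also have $|\kappa_j|\le4n^3Q$ outside a negligible event.

Condition on $X,J,e^0,B,w$, the inactive columns, and all $\bar\lambda_j,\zeta_j$ with $j\in J$. Assume that these variables satisfy the stated bounds. Consider the observation

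$$\mathcal O=\Big(Y,\ O,\ \sum_{j\in J}s_j\bar\lambda_j\Big).$$

The pair $(s,\mathcal O)$ is independent of $\kappa$. Given $(\mathcal O,\kappa)$, the arguments $X,Y,A$ are fixed, and $b_i$ is a fixed vector plus $(\kappa^\top s+i)w$. Let $f$ be the probability mass function of $\kappa^\top s$ given $(\mathcal O,\kappa)$. The alternating sum is then bounded in absolute value by $\mathbb E\|\Delta^\nu f\|_1$, where $\Delta$ is the difference operator on $\mathbb Z$.

**Step 5: the Fourier bound.** The mean of $O$ given $s$ has entries at most $C\sigma$ in absolute value. The third component of $\mathcal O$ lies in $\Gamma\cap[-n^2,n^2]^m$. The lattice $\Gamma$ is a union of at most $Q^\ell\le n^m$ cosets of $\rho n^{-2}\mathbb Z^m$. Hence $\mathcal O$ has

$$\mathcal L\le e^{o(n)}\,C^m\,n^m(Cn^4)^m\le e^{7cn}.$$

Let $s'$ be a conditional copy of $s$, and let $H$ be their Hamming distance. Lemma 1 and Hoeffding's inequality give $\Pr(H<|J|/4)\le e^{7cn-c_1n/8}$. This is negligible if $c_0\le c_1/60$.

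The $\kappa_j$ are independent Gaussians on $\mathbb Z$, not necessarily centred, with scales $\sqrt\rho g_j/\|w\|\ge g_*/2$. Each has a unimodal mass function $p$ whose largest atom is at most $1-c'$. Therefore

$$\sum_z\min\{p(z),p(z+1)\}=1-\max p\ge c' .$$

So a fraction $c'$ of $p$ is a mixture of uniform laws on adjacent pairs. For $|\theta|\le\pi$ this yields

$$|\mathbb E e^{\mathrm i\theta\kappa_j}|\le1-c'+c'\cos(\theta/2)\le e^{-c'\theta^2/\pi^2}.$$

Now $\mathbb E|\hat f(\theta)|^2=\mathbb E e^{\mathrm i\theta\kappa^\top(s-s')}$. By Parseval's identity,

$$\mathbb E\|\Delta^\nu f\|_2^2\le\int_{-\pi}^\pi\theta^{2\nu}\,\mathbb E e^{-c'\theta^2H/\pi^2}\,d\theta=O(n^{-\nu}).$$

Outside a negligible event, $\Delta^\nu f$ is supported on $O(n^4Q)=O(n^{a+6})$ points. It always has $\ell^1$ norm at most $2^\nu$. The Cauchy–Schwarz inequality finishes the proof. ∎

### Smoothness along a line

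Now let $J\subset[n]$ be any deterministic set with $|J|\ge n/7$. Let $\mathcal F_J$ be generated by $X$ and the labels outside $J$. For an $\mathcal F_J$-measurable $d\in\mathbb R^n$, put $o=Ad/\|Ad\|$. If $d=0$, let $o$ be any fixed unit vector. For $t\in[1/(2n),2]$, let $f$ be the conditional density of

$$U=\frac{o^\top b}{\omega\sqrt n}\qquad\text{given}\quad\big(\mathcal F_J,\ A,\ Y,\ (I-oo^\top)b\big).$$

**Proposition 2.** *Uniformly in these choices, for large $n$:*

*(a) if $c\le c_0$, then $\mathbb E\|f^{(r)}\|_1\le C_r$ for each fixed $r$;*

*(b) if $J=[n]$ and $c$ is small enough in terms of $\eta$, then $\mathbb E\|f-\varphi\|_1\le\eta$.*

The proof is a conditional, local form of the two-copy argument of Diaconis and Freedman (1984).

*Proof.* The entries of $e$ outside $J$ only translate $f$, so set them to zero. Put $\hat d=d/\|d\|$, or $\hat d=0$ if $d=0$. Then

$$A^\top o=\|A\hat d\|\hat d+\mathbf g,\qquad \mathbf g\sim\mathcal N(0,I-\hat d\hat d^\top).$$

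Given $\mathcal F_J$, the vector $\mathbf g$ is independent of $A\hat d$, $(I-oo^\top)A$, $e$ and the noises. Also

$$\omega\sqrt n\,U=\mathbf g^\top e+\|A\hat d\|\,\hat d^\top e+t\,o^\top\xi. \tag{5}$$

This shows that $\mathbb EU^4\le C$.

The conditional law of $e$ in the definition of $f$ does not involve $\mathbf g$. Let $e'$ be a conditional copy. Outside a negligible event, $\|(I-oo^\top)A\|\le3\sqrt n$. The observation $(Y,(I-oo^\top)b)$ then has $\mathcal L\le e^{o(n)}(Cn^2)^m\le e^{3cn}$.

Given $\mathcal F_J$, the entries of $e$ are independent, centred and bounded. Hoeffding's inequality, combined with Lemma 1 for the first bound, gives

$$|e^\top e'|\le C\sqrt c\,n,\qquad \big|\|e\|^2-\omega^2|J|\big|\le n^{3/4},\qquad|\hat d^\top e|\le n^{1/4}$$

outside a negligible event. The last two bounds also hold for $e'$. Integrating over $\mathbf g$ and $o^\top\xi$ in (5), we obtain

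$$\mathbb E|\hat f(\theta)|^2\le\exp\{-\theta^2(|J|/n-C\sqrt c)\}+\delta_n\exp\{-\theta^2/(4\omega^2n^3)\}, \tag{6}$$

where $\delta_n$ is negligible. Decrease $c_0$ so that $C\sqrt{c_0}\le1/14$. Then $\mathbb E\int(1+|\theta|)^r|\hat f|^2\le C_r$ for every fixed $r$.

The density $f$ is a finite Gaussian mixture, and the first two derivatives of $\hat f$ are bounded by $1+\int x^2f$. Plancherel's identity and integration by parts give

$$\int x^2(f^{(r)})^2\le\int|\theta^r\hat f|\,|(\theta^r\hat f)''|\le C_r\Big(1+\int x^2f\Big)\Big(\int(1+|\theta|)^{4r+2}|\hat f|^2\Big)^{1/2}.$$

The right side has bounded expectation, because $\mathbb EU^4\le C$. Hence $\mathbb E\int(1+x^2)(f^{(r)})^2\le C_r$. Part (a) follows by the Cauchy–Schwarz inequality.

For (b), the last two terms of (5) are $o_p(\sqrt n)$, so $U\to\mathcal N(0,1)$ in law. Thus $\mathbb E\hat f(\theta)\to e^{-\theta^2/2}$. Expanding $|\hat f-e^{-\theta^2/2}|^2$ and using (6) gives

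$$\limsup\mathbb E\|f-\varphi\|_2^2\le\int\big(e^{-\theta^2(1-C\sqrt c)}-e^{-\theta^2}\big)\,d\theta\le C\sqrt c .$$

Finally, $\mathbb E\|f-\varphi\|_1\le\sqrt{2R}\,\mathbb E\|f-\varphi\|_2+C/R^2$ for every $R$. Choose $R$ large and then $c$ small. ∎

### Feasible statistics of one subject

Fix $\beta\in\mathcal B$. We consider three perturbations $d$, all with $\|d\|\le C\sqrt{n/m}$:

1. $d_j=x_j^\top h_{v_j}/\sqrt m$, with $h\in\mathbb R^{Kp}$ and $\|h\|=1$;
2. $d_j=x_j^\top h/\sqrt m$, with $h\in\mathbb R^p$ and $h^\top Mh=\omega^2$;
3. $d=L_n\mathbf u$.

In the first two cases, $y+\delta d$ follows the model at $\beta+\delta h/\sqrt m$ and at $\beta+\delta(\mathbf 1\otimes h)/\sqrt m$, respectively. Let $T$ be a feasible statistic of one subject with $S^{O(1)}$ values. Let $F(\delta)$ be the probability vector of $T(X,Z,y+\delta d)$.

**Proposition 3.** *Fix $R\ge1$. For large $n$ and $|\delta|\le R$:*

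*(a) if $c\le c_0$, then $\|F^{(r)}(\delta)\|_1\le C$ for $r\le4$;*

*(b) in cases 2 and 3, if $c$ is small enough in terms of $\eta$, there are probability vectors $\Xi(u)$ such that $G(\delta)=\int\Xi(u)\varphi(u-\delta)\,du$ satisfies*

$$\|F^{(r)}(\delta)-G^{(r)}(\delta)\|_1\le\eta\qquad(r\le3).$$

*Proof.* We use the Landau–Kolmogorov inequality. For a smooth map $H$ from an interval of length at least one into a normed space, and for $r<s$,

$$\|H^{(r)}\|_\infty\le C_s\big(\|H\|_\infty+\|H\|_\infty^{1-r/s}\|H^{(s)}\|_\infty^{r/s}\big). \tag{7}$$

For $1\le i\le\nu$, let $F_i(\delta)$ be the law of $T(X,Z,y^{[t_i]}+\delta d)$ restricted to $\mathcal A$.

**Step 1: the derivatives of $F_i$ up to order five are bounded by $C$.** Let $p_J$ be the density of $y^{[t_i]}$ given $(\mathcal F_J,A,Z)$. Let $d'$ be $\mathcal F_J$-measurable with $\|d'\|\le C\sqrt{n/m}$.

In (3), adding $\delta d'$ amounts to adding $\delta Ad'$ to $b$ and $\delta(I-P)d'$ to $\xi^{(3)}$. The first change shifts $U$ by $\delta\iota$, where $\iota=\|Ad'\|/(\omega\sqrt n)$. The second shifts an independent Gaussian vector by at most $|\delta|\,\|d'\|n^{-1/4}=o(|\delta|)$ in standard units.

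We have $\iota\le C$ outside a negligible event. On $\mathcal A$, both $\iota$ and $\|f^{(r)}\|_1$ are always polynomially bounded. Leibniz's rule and Proposition 2(a) therefore give

$$\mathbb E\big[1_{\mathcal A}\|\partial_{d'}^r\,p_J\|_1\big]\le C_r .$$

By polarization, the same bound holds for mixed derivatives along $r$ such vectors. Taking $J=[n]$ settles cases 2 and 3.

In case 1, $d$ depends on the labels. Split the visits into six nearly equal blocks, and write $d=d^1+\dots+d^6$ accordingly. Differentiate $r\le5$ times at $\delta=0$, given all the labels. This produces $6^r$ mixed derivatives along the vectors $d^1,\dots,d^6$. Each of them omits some block $J$, so its directions are $\mathcal F_J$-measurable. Averaging it over the labels in $J$ gives a mixed derivative of $p_J$, which was bounded above. For $\delta\ne0$, apply the same argument at $\beta+\delta h/\sqrt m\in\mathcal B'$.

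**Step 2: $\|F_i-F_1\|_\infty\to0$.** Apply Proposition 2(a) with $d=0$ and $J=[n]$. It shows that shifting $b$ by a fixed vector $w$ changes the law of $(X,Y,A,b)$ by at most $C\|w\|/\sqrt n$ in total variation. Passing from $t_1$ to $t_i$ adds an independent vector of expected norm at most $\nu\sqrt m/n$. The claim follows from (3), applied at the perturbed parameter in cases 1 and 2.

**Step 3: $F-F_1$ and its first four derivatives tend to zero.** Put

$$\bar F=\sum_{i=1}^\nu(-1)^{i-1}\binom\nu iF_i .$$

The coefficients sum to one. By Steps 1 and 2 and (7), $\bar F-F_1$ tends to zero together with its first four derivatives.

Every $\pm1$-valued function of $T$ is feasible, by a lookup table. Proposition 1 thus gives $\|F-\bar F\|_\infty=O(n^{(a+6-\nu)/2})$. Here we apply it at the perturbed parameter in cases 1 and 2, and absorb the shift into $\psi$ in case 3.

The Gaussian noise $\sigma\varepsilon$ gives $\|F^{(5)}\|_\infty=O\{(n/\sigma)^5\}$. Choose $\nu>a+6+40(a+1)$. Then (7) shows that $F-\bar F$ tends to zero together with its first four derivatives. With Step 1, this proves (a), with a constant that depends on neither $\nu$ nor $a$.

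**Step 4: Gaussian approximation.** In cases 2 and 3, take $J=[n]$. Here $\iota\to1$ in probability, because $\|Ad\|^2/\|d\|^2\sim\chi^2_m$ and $m\|d\|^2/(n\omega^2)\to1$.

Let $\Xi(u)$ be the law of $T$ when $U$ is replaced by $u$ in (3) and all other variables keep their joint law. Off $\mathcal A$, assign $T$ a fixed value. Discard the vanishing shift of $\xi^{(3)}$, then replace $f$ by $\varphi$ and $\iota$ by one. This gives

$$\|F_1-G\|_\infty\le\mathbb E\|f-\varphi\|_1+o(1).$$

By Step 3 the same bound holds for $F-G$. Both $F$ and $G$ have fourth derivatives bounded by $C$. Proposition 2(b) and (7) now prove (b). ∎

### Completion of the proof

**One subject.** We use an inequality of Glaeser (1963) type. Suppose $g\ge0$ on $[-1,1]$ and $|g''|\le D$. Then $|g'(0)|\le g(0)/\delta+D\delta/2$ for $0<\delta\le1$. Choosing $\delta^2=g(0)/\{g(0)+D\}$ gives

$$g'(0)^2\le3g(0)\{g(0)+D\}.$$

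This also holds when $g(0)=0$, since then $g'(0)=0$. We may take $D=\int_{-1}^1(|g''|+|g'''|)$. So for any set $E$ of values of $T$,

$$\sum_E\frac{F'(0)^2}{F(0)}\le3\sum_E\Big\{F(0)+\int_{-1}^1\big(|F''|+|F'''|\big)\Big\}. \tag{8}$$

By Proposition 3(a), the information in $T$ about $\delta$ is therefore at most $C$.

In case 2 we can sharpen this. Apply Proposition 3(b) with tolerance $\eta_1<1$. Put $L=\eta_1^{-1/3}$ and $E=\{|F'(0)|>LF(0)\}$. Then $\sum_EF(0)\le C/L$, so $\sum_EG(0)\le C\eta_1^{1/3}$. The Cauchy–Schwarz inequality gives

$$\sum_E|G^{(r)}(\delta)|\le C\Big\{\sum_EG(0)\Big\}^{1/2}\qquad(|\delta|\le1,\ r\le3).$$

By (8), the set $E$ contributes at most $C\eta_1^{1/6}$ to the information.

Let $\psi=F'(0)/F(0)$ off $E$ and $\psi=0$ on $E$, with $0/0=0$. The remaining information is $I'=\sum\psi^2F(0)=\sum\psi F'(0)$. Since $G$ is a randomization of $\mathcal N(\delta,1)$, its information is at most one. Hence

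$$I'\le\sum\psi G'(0)+L\eta_1\le\Big\{\sum\psi^2G(0)\Big\}^{1/2}+L\eta_1\le(I'+L^2\eta_1)^{1/2}+L\eta_1 .$$

This gives $I'\le1+C\eta_1^{1/3}$.

We have shown that every feasible one-subject statistic with $S^{O(1)}$ values has information at most $I_1$. Here $I_1=C$ in case 1, and $I_1=1+\eta/2$ in case 2 once $c$ is small.

**All subjects.** Now let $T$ be as in Theorem 1, and let $I$ be its information about $\delta$ along the path of case 1 or 2. Let $\dot\ell_i$ be the exact score of subject $i$. It is a conditional expectation of $d^\top\varepsilon_i/\sigma$, so its fourth moment is $n^{O(1)}$. The score $\mathbb E(\sum_i\dot\ell_i\mid T)$ of $T$ therefore has fourth moment $S^{O(1)}$.

Set this score to zero where its absolute value exceeds a large enough power of $S$, and call the result $\psi$. It is feasible by a lookup table, and $\mathbb E\psi^2=I-o(1)$. Let $\psi_i$ be the conditional expectation of $\psi$ given the data of subject $i$. By independence of the subjects (Hájek, 1968),

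$$\mathbb E\psi^2=\sum_i\mathbb E\psi_i\dot\ell_i,\qquad\sum_i\operatorname{Var}\psi_i\le\mathbb E\psi^2 .$$

Each $\psi_i$ has a feasible approximation. Average $\psi$ over $S^{O(1)}$ draws of the other subjects and of the random bits, fix a good set of draws in the circuit, and round the result. For any fixed $D$, this gives a feasible one-subject statistic $\tilde\psi_i$ with $S^{O(1)}$ values and $\|\tilde\psi_i-\psi_i\|_{L^2}\le S^{-D}$.

The information in $\tilde\psi_i$ is at most $I_1$, so $|\mathbb E\tilde\psi_i\dot\ell_i|\le(I_1\operatorname{Var}\tilde\psi_i)^{1/2}$. For large $D$ we conclude that

$$\mathbb E\psi^2\le\sum_i(I_1\operatorname{Var}\psi_i)^{1/2}+o(1)\le(NI_1\,\mathbb E\psi^2)^{1/2}+o(1).$$

Thus $I\le NI_1+o(1)$, uniformly in $h$ and $\beta$. Undoing the scaling by $\sqrt m$ proves both parts of Theorem 1. ∎

## Proof of Theorem 2

**Lower bounds.** Clip a feasible estimator and round it to a grid of mesh $S^{-2}$. This increases $R_n$ by $o(1)$ at most, and Theorem 1 applies to the result $T$.

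Put a fixed smooth prior with finite information on a segment through the centre of $\mathcal B$ in direction $h$. For a linear target $t$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by

$$\frac{t(h)^2}{\sup h^\top I_Th+O(1)},$$

where the supremum is over the segment. For (a), take $h=l$. For (b), take $h=\mathbf 1\otimes M^{-1}l$, along which $\omega$ is constant and $t(h)=l^\top M^{-1}l$. Theorem 1 gives both lower bounds.

**Least squares.** The projection $P$ is uniformly distributed and independent of $(X,v)$. So for a nonzero $d$ determined by $(X,v)$, the ratio $\tau^2=\|Pd\|^2/\|d\|^2$ has the Beta$(m/2,q/2)$ law, and

$$\frac{Pd}{\|Pd\|}=\tau\frac d{\|d\|}+\sqrt{1-\tau^2}\,\mathbf w, \tag{9}$$

where $\mathbf w$ is uniform on the unit sphere of $d^\perp$.

Let $V$ be diagonal with entries $\operatorname{Var}(e_j\mid x_j)+\sigma^2$. Apply Hoeffding's inequality, concentration on the sphere and (9) to finitely many vectors $d=\Phi h$, and polarize. Outside an event of probability $e^{-c''m}$, the matrices

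$$\Phi^\top P\Phi/m\qquad\text{and}\qquad\Phi^\top PVP\Phi/m$$

are within any fixed tolerance of $\mathbb E\,\Phi(x)\Phi(x)^\top$ and of $\omega^2\,\mathbb E\,\Phi(x)\Phi(x)^\top$, respectively. Here $c''>0$ depends on the tolerance.

Since $\log N=o(m)$, these bounds hold for all subjects at once, outside an event of probability $o\{\sigma^2/(Nm)\}$. On that exceptional event, clipping bounds the loss.

Given the covariates, (1) is unbiased. On the good event, its sandwich covariance is

$$\frac{\omega^2}{Nm}\{\mathbb E\,\Phi(x)\Phi(x)^\top\}^{-1}$$

up to an arbitrarily small relative error. The leading $p\times p$ block of the inverse is $M^{-1}$. If $W\succ0$, changing basis from $\vartheta$ to $\beta$ turns the inverse into $W^{-1}$. This completes (a) and (b).

**Exhaustive search.** For each $v'\in[K]^n$, choose a subspace $\mathcal V_{v'}$ of dimension $D=2Kp+1$ that contains $\mathbf u$ and the columns of $X_v$ and $X_{v'}$. These subspaces are independent of $A$.

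The restriction of $A$ to one of them is an $m\times D$ standard Gaussian matrix. Its least singular value is at least $D^{-1/2}$ times the least distance of a column from the span of the others. Each such distance has the $\chi_{m-D+1}$ law. So the least singular value is below $n^{1-a_0}$ with probability at most

$$D\big(\sqrt D\,n^{1-a_0}\big)^{m-D+1}=\exp\{-(2+\log K+o(1))n\}.$$

Take a union bound over the $K^n$ labellings and use $\|Ar\|\le\|A\|\,\|Pr\|$. Outside an event of probability $e^{-c'n}$, we obtain $\|\varepsilon\|\le2\sqrt n$ and

$$\|r\|\le3n^{a_0-1/2}\|Pr\|\qquad\text{for all }r\in\textstyle\bigcup_{v'}\mathcal V_{v'}. \tag{10}$$

The true pair $(v,\beta)$ is then compatible. If $(v',\beta')$ is also compatible, then $r=X_v\beta-X_{v'}\beta'$ has $\|Pr\|\le4\sigma\sqrt n$. By (10), $\|r\|\le12n^{a_0-a}\to0$. Separation forces $v'=v$.

All labels of all subjects are therefore recovered outside an event of probability $Ne^{-c'n}$. With the true labels, the estimator is conditionally unbiased with covariance $\sigma^2(\sum_iX_{v_i}^\top P_iX_{v_i})^{-1}$. The concentration argument above applies with $X_v$ in place of $\Phi$ and with limit $W_*\succ0$. This proves (c). ∎

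## Proof of Theorem 3

**(a)** Apply case 3 of Proposition 3 to the membership indicator, with tolerance $\eta_1$. Keeping only the coordinate for membership, write

$$F(\delta)=\Pr(y_n+\delta L_n\in\Omega),\qquad G(\delta)=\int\Xi(u)\varphi(u-\delta)\,du,\qquad0\le\Xi\le1 .$$

By Fubini's theorem, as in Pratt (1961),

$$\frac{\mathbb E|\Omega|}{L_n}=\int F\ge\int_{-R}^RG-2R\eta_1 .$$

Put $w_R(u)=\int_{-R}^R\varphi(u-\delta)\,d\delta$. Then

$$1-\gamma-\eta_1-o(1)\le G(0)\le\varphi(z_\gamma)\int_{-R}^RG+\int\{\varphi-\varphi(z_\gamma)w_R\}_+ .$$

As $R\to\infty$, the last integral tends to $\int\{\varphi-\varphi(z_\gamma)\}_+=1-\gamma-2z_\gamma\varphi(z_\gamma)$. Choose $R$ large, then $\eta_1$ small, and then $c$ small. This gives $\liminf\mathbb E|\Omega|/L_n\ge2z_\gamma(1-\eta)$.

**(b)** Since $\|P\mathbf u\|^2=P_{nn}$,

$$\sqrt{P_{nn}}\,(y_n-\hat y)=\frac{(P\mathbf u)^\top(e+\sigma\varepsilon)}{\|P\mathbf u\|}.$$

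By (9) with $d=\mathbf u$, the largest weight in this sum tends to zero in probability. Its variance given $(X,Z)$ tends to $\omega^2$, and $nP_{nn}/m\to1$. Lindeberg's theorem gives $(y_n-\hat y)/L_n\to\mathcal N(0,1)$ in law.

**(c)** Work on the event on which (10) holds and $\|\varepsilon\|\le2\sqrt n$. The true value of $y_n$ passes the test (2). If $y_n+t$ passes it with labelling $v'$, then $r=X_v\beta-X_{v'}\beta+t\mathbf u$ has $\|r\|\le12n^{a_0-a}$ by (10). The last coordinate of $r$ places $t$ within $12n^{a_0-a}$ of one of $K$ numbers.

So the accepted set has length at most $24Kn^{a_0-a}$ and is not discarded. The coverage of $\Omega_*$ is therefore at least $1-e^{-c'n}$, and its length tends to zero by construction. ∎
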